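# Approximating Asymmetric Tours by Tuples of Cycle Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Call $k$ cycle covers of a weighted Hamiltonian digraph *cheap* if their average weight is at most the weight of an optimal tour. Kaplan, Lewenstein, Shafrir and Sviridenko showed how to find a cheap pair whose union has no component on two vertices. We ask how well connected the union of a cheap $k$-tuple can be made. The weights may be negative and need not satisfy the triangle inequality.

We prove that on $n>k$ vertices, $k$ times any solution of the subtour LP is a convex combination of $k$-regular multigraphs whose components all have more than $k$ vertices. A cheap $k$-tuple with this property can therefore be found in polynomial time. The threshold is exact. For every fixed $k$ it is NP-hard to find $k$ cycle covers with no common cycle of length $k+1$, even in an unweighted Hamiltonian digraph.

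A $k$-tuple with a connected union is a closed walk that visits every vertex exactly $k$ times. If its average weight must not exceed the LP value, the number of covers needed in the worst case is exactly $\lfloor n/2\rfloor$. Measured against the optimal tour, far fewer suffice. We give randomized algorithms that find a cheap connected $k$-tuple with $k=O(n^\varepsilon)$ in polynomial time, for any fixed $\varepsilon>0$, and with $k=O(\log^2 n/\log\log n)$ in quasi-polynomial time. The second bound cannot be reduced to $\log^{2-\varepsilon}n$ unless NP has randomized quasi-polynomial time algorithms.

## 1 Introduction

With arbitrary weights, the minimum traveling salesman problem has no polynomial approximation algorithm unless P = NP. An optimal cycle cover, on the other hand, is easy to compute, and it weighs no more than an optimal tour. Its defect is that it may fall apart into many short cycles.

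Kaplan, Lewenstein, Shafrir and Sviridenko [17] found that part of this defect can be removed at no cost in weight, by taking two covers instead of one. Their decomposition theorem yields two cycle covers of total weight at most $2\,OPT$ with no common 2-cycle. Equivalently, every component of their union has at least three vertices.

We study what each further cover buys. A *$k$-tuple* is the union, with multiplicities, of $k$ cycle covers, and it is *cheap* if it weighs at most $k\cdot OPT$. How large can an algorithm make the components of a cheap $k$-tuple? How large must $k$ be before the tuple can be made connected? Table 1 gives our answers. Since weights of both signs are allowed, they apply equally to maximum TSP.

| Requirement | Covers that suffice | Covers that do not suffice |
|---|---|---|
| Cheap, all components larger than $\ell$ (fixed $\ell\ge2$, $n>\ell$) | $\ell$, in polynomial time | $\ell-1$, in polynomial time, unless P = NP |
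| Connected, average weight at most the subtour LP value | $\lfloor n/2\rfloor$, in polynomial time | $\lfloor n/2\rfloor-1$ |
| Cheap and connected | $O(\log^2 n/\log\log n)$, in randomized quasi-polynomial time | $\log^{2-\varepsilon}n$, in such time, unless NP has such algorithms |

Table 1: The number of cycle covers needed in a Hamiltonian digraph with arbitrary weights.

These results have the following consequences.

1. The decomposition theorem of [17] is the case $k=2$ of a theorem that holds for every $k<n$ (Theorem 3.3). The pair of [17] is also the best that two covers can give, since it is NP-hard to find two covers that share no triangle (Theorem 5.3).

2. General asymmetric TSP has a nontrivial bicriteria approximation. A salesman who must visit every city exactly $k$ times can be routed at no more than the cost of repeating an optimal tour $k$ times. This takes randomized polynomial time once $k$ reaches order $n^\varepsilon$, and randomized quasi-polynomial time once $k$ reaches order $\log^2n/\log\log n$ (Theorem 4.3).

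3. Visiting every vertex *exactly* $k$ times is harder than visiting it between one and $k$ times. In a Hamiltonian digraph the latter can be done in polynomial time with $k=O(\log n/\log\log n)$ [1]. The former needs $k>\log^{2-\varepsilon}n$ under the assumption in Table 1 (Theorem 5.4).

The pair of [17] has served as a subroutine for several later algorithms [5, 10, 19]. Half-edges [21, 22] give another way to avoid short cycles, but they produce relaxed covers. For nonnegative weights, constant-factor algorithms find a closed walk that visits every vertex at least once [24, 25]. They do not prescribe the number of visits. Walks with exactly $k$ visits were studied in undirected graphs by Jackson and Wormald [16]. We know of no earlier work on the trade-off in Table 1 beyond the pair of [17]. We do not improve any approximation ratio for a single tour, and for polynomial time the gap between $\log^{2-\varepsilon}n$ and $n^\varepsilon$ remains open.

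**An overview of our techniques:** We start from the following relaxation, in which $\delta^+(S)$ and $\delta^-(S)$ are the sets of edges leaving and entering $S$.

<u>Subtour LP</u>

$$\begin{array}{lll}
\text{Min }\sum_e w(e)x_e & \text{subject to}\\
x(\delta^+(v))=x(\delta^-(v))=1, & \forall v & \text{(degree constraints)}\\
x(\delta^+(S))\ge1, & \forall\, \emptyset\ne S\subsetneq V & \text{(subtour constraints)}\\
x_e\ge0, & \forall e
\end{array}$$

For $k=2$ it is enough to round each entry of $kx$ up or down while preserving the degrees. This fails for $k=3$. A triangle may carry $3/2$ on each edge in one direction and $1/2$ in the other, and rounding all six values up isolates it. Nor can we simply keep the constraints of all small sets, as the system is then no longer totally unimodular. We instead cluster the vertices and preserve the amount that each *vertex* sends to each *cluster*. The smallest cluster in a component is then forced to reach many others.

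To go below the LP bound for connectivity, we patch an optimal cycle cover along alternating cycles, in the spirit of Karp [18]. As in [12], the number of components falls geometrically. We encode a whole family of alternating cycles as one walk and sample it from a recursive LP. This sampling method is not ours. It comes from Steiner tree and robust path algorithms [8, 13, 14, 20], and Bamas, Li and Rohwedder [3] developed it for general dynamic programs, with applications that include matchings. We prove the version that we need.

Both hardness results use one construction, which turns a problem of covering colors by paths into a problem about cycle covers.

**Roadmap:** Section 2 fixes notation and introduces the exchange graph. Section 3 proves the decomposition theorem and shows that it is tight. Section 4 gives the algorithms for connected tuples. Section 5 contains the hardness results.

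## 2 Preliminaries and definitions

Let $G=(V,E)$ be a digraph without loops on $n\ge3$ vertices, with rational weights $w$. For our algorithms $G$ is assumed to be Hamiltonian, as a complete digraph is, but no tour is given. We write $OPT$ for the minimum weight of a tour and $LP\le OPT$ for the value of the subtour LP. Running times omit a factor polynomial in the bit length of the weights.

A multigraph is *$k$-regular* if all its indegrees and outdegrees equal $k$. By Hall's theorem, the $k$-tuples of $G$ are exactly the $k$-regular multigraphs on $V$ that use only edges of $G$. They are Eulerian, so their weak and strong components coincide. We identify a multigraph with its vector of multiplicities. For a vector $y$ on the edges, $y(u,K)$ denotes its sum over the edges from the vertex $u$ to the set $K$.

Fix a cycle cover $M$, and let $\pi(u)$ be the successor of $u$ in $M$. The *exchange graph* $H$ has vertex set $V$. It has an arc $u\to u'$ whenever $u\neq u'$ and $(u,\pi(u'))\in E$. The cost of this arc is
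$$c(u\to u')=w(u,\pi(u'))-w(u,\pi(u)).$$
Circulations in $H$ are always nonnegative and integral. The *load* $f(u)$ of a circulation $f$ is its total value on the arcs leaving $u$.

Suppose that all loads of $f$ are at most $k$. Let $Y_f$ contain $f(u\to u')$ copies of $(u,\pi(u'))$ for every arc, and $k-f(u)$ copies of $(u,\pi(u))$ for every vertex.

**Lemma 2.1** *The map $f\mapsto Y_f$ is a bijection from the circulations with loads at most $k$ to the $k$-tuples, and $w(Y_f)=k\,w(M)+c(f)$. If $M$ has minimum weight, then $c(f)\ge0$ for every circulation $f$.*

*Proof:* All outdegrees of $Y_f$ are $k$ by definition. The indegree of $\pi(u')$ is $k-f(u')+\sum_u f(u\to u')$, which equals $k$ exactly when flow is conserved at $u'$. This gives the bijection, and the weight formula follows from the definition of $c$. Taking $k=1$ shows that for a minimum $M$ every cycle of $H$ has nonnegative cost. Every circulation is a sum of cycles. □

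## 3 Finding $k$ cycle covers with large components

Let $1\le k<n$. We call a loopless $D$-regular multigraph $\Gamma$ on $V$ *$k$-bound* if every nonempty set $S$ of at most $k$ vertices contains a vertex with at least
$$\frac Dk\left\lfloor \frac{k}{|S|}\right\rfloor$$
edges to $V\setminus S$. For $k=2$ this says that for all $u\neq v$, one of $(u,v)$ and $(v,u)$ has multiplicity at most $D/2$. This is precisely the half-bound condition of [17].

Let $\Gamma$ be $k$-bound and put $y=(k/D)\Gamma$. All fractional indegrees and outdegrees of $y$ equal $k$. We show how to write $y$ as a convex combination of $k$-regular multigraphs with large components.

### 3.1 Clustering and rounding

**Clustering stage:** Initially every vertex is a cluster. While there are distinct clusters $K,K'$ and a vertex $u\in K$ with $y(u,K')\ge1$, replace $K$ and $K'$ by their union.

The clusters that remain are *final*. Let $\mathcal L$ be the family of all clusters that existed at any time. It is laminar and has fewer than $2n$ members.

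**Rounding stage:** Let $Q$ be the polytope of nonnegative vectors $z$ on the edges of $\Gamma$ that satisfy
$$z(\delta^+(v))=z(\delta^-(v))=k\qquad(v\in V),$$
$$\lfloor y(u,K)\rfloor\le z(u,K)\le\lceil y(u,K)\rceil\qquad(u\in V,\ K\in\mathcal L).\tag{1}$$
Clearly $y\in Q$. Write $y$ as a convex combination of vertices of $Q$.

**Lemma 3.1** *The constraint matrix of $Q$ is totally unimodular. In particular, the vertices of $Q$ are integral.*

*Proof:* The edge sets in (1), together with the sets $\delta^+(v)$, form a laminar family. Indeed, sets with different tails are disjoint, and sets with the same tail inherit laminarity from $\mathcal L\cup\{V\}$. The sets $\delta^-(v)$ form a second laminar family. The incidence matrix of a union of two laminar families is totally unimodular (Edmonds; see [23, Chapter 41]). □

**Lemma 3.2** *Every component of every integral point $Y\in Q$ has more than $k$ vertices.*

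*Proof:* Suppose $K$ and $K'$ were merged because $y(u,K')\ge1$ for some $u\in K$. By (1), $Y$ has an edge from $u$ to $K'$. By induction on the merges, every cluster lies within one component of $Y$. So each component is a union of final clusters.

Fix a component. Let $K$ be a smallest final cluster in it, and let $s=|K|$. If $s>k$ we are done. Otherwise, since $\Gamma$ is $k$-bound, some $u\in K$ satisfies $y(u,K)\le k-\lfloor k/s\rfloor$. The right side is an integer, so by (1) the same inequality holds for $Y$. Hence $Y$ has at least $\lfloor k/s\rfloor$ edges from $u$ to $V\setminus K$.

The clustering stage has terminated, so $y(u,K')<1$ for every final cluster $K'\ne K$. By (1), $Y(u,K')\le1$. The edges from $u$ to $V\setminus K$ therefore enter distinct final clusters. All of these lie in our component, so each has at least $s$ vertices. The component thus has at least $s(1+\lfloor k/s\rfloor)>k$ vertices. □

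### 3.2 The decomposition

**Theorem 3.3** *Let $1\le k<n$ and let $\Gamma$ be a $k$-bound $D$-regular multigraph. Then $(k/D)\Gamma$ is a convex combination of at most $n^2$ $k$-regular multigraphs whose components all have more than $k$ vertices. The combination can be found in time polynomial in $n$ and $\log D$. If $k$ divides $D$, the edges of $\Gamma$ can be partitioned into $D/k$ such multigraphs.*

*Proof:* The polytope $Q$ has $O(n^2)$ constraints and dimension less than $n^2$. The first two claims follow from Lemmas 3.1 and 3.2 and the algorithmic form of Carathéodory's theorem.

For the last claim we use a theorem of Baum and Trotter [4]. If $Q$ is defined by a totally unimodular system with integral right sides and $q$ is a positive integer, then every integral point of $qQ$ is a sum of $q$ integral points of $Q$. We apply this to $\Gamma\in(D/k)Q$. □

**Corollary 3.4** *For arbitrary weights and $1\le k<n$, we can find in polynomial time a $k$-tuple of weight at most $k\cdot LP$ whose components all have more than $k$ vertices. If $k\ge\lfloor n/2\rfloor$, this tuple is connected.*

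*Proof:* Let $x$ be an optimal vertex of the subtour LP, and let $D$ be the least common denominator of its entries. In the multigraph $Dx$ at least $D$ edges leave every nonempty proper subset $S$. Some vertex of $S$ is the tail of at least $D/|S|$ of them, so $Dx$ is $k$-bound. Take the lightest term in the decomposition of $kx$. If it is disconnected, then $n\ge2k+2$. □

### 3.3 A tight example

Neither statement of Corollary 3.4 can be improved.

**Theorem 3.5** *For all $k\ge1$ and $n\ge2k+2$ there is a weighted Hamiltonian digraph on $n$ vertices in which every $k$-tuple of weight at most $k\cdot LP$ has a component on exactly $k+1$ vertices.*

*Proof:* First let $n=2k+2$. Take vertices $a_i,b_i$ with indices modulo $k+1$. Let $M$ consist of the edges $(a_i,a_{i+1})$ and $(b_i,b_{i+1})$. Let $T$ be the tour formed by the edges $(a_i,b_i)$ and $(b_i,a_{i+1})$. The digraph is $M\cup T$. The edge $(a_0,b_0)$ has weight 1, and all other edges have weight 0.

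The vector $x=(kM+T)/(k+1)$ is feasible. Indeed, a nonempty proper subset is left by both $M$ and $T$, unless it is the vertex set of a cycle of $M$. In that case $T$ leaves it $k+1$ times. Hence $k\cdot LP\le k/(k+1)<1$.

In a $k$-tuple, let $\alpha_i$ and $\beta_i$ be the multiplicities of $(a_i,b_i)$ and $(b_i,a_{i+1})$. The outdegree of $a_i$ and the indegree of $a_{i+1}$ give $\beta_i=\alpha_i$. The outdegree of $b_i$ and the indegree of $b_{i+1}$ give $\alpha_{i+1}=\beta_i$. If the weight is less than 1, then $\alpha_0=0$. All these multiplicities then vanish, and the vertices $a_i$ form a component.

For larger $n$, replace $b_0$ by a directed path of weight 0 that belongs to both $M$ and $T$. The argument is unchanged. □

## 4 Finding cycle covers with a connected union

In this section $M$ is a minimum weight cycle cover and $\Delta=OPT-w(M)\ge0$. By Lemma 2.1, it is enough to find a circulation in $H$ that connects the cycles of $M$, has loads less than $k$, and costs at most $k\Delta$. We build it as a sum of random circulations.

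### 4.1 Sampling from a recursive LP

The lemma of this subsection is a form of the rounding used in [3, 13, 14, 20].

A *plan* is a rooted tree with two kinds of nodes, leaves and internal nodes. The children of an internal node $\alpha$ are the arcs of an acyclic network $N_\alpha$ with a source and a distinct sink. We allow $N_\alpha$ to have no arcs.

The only *outcome* of a leaf is the leaf itself. An outcome of an internal node is obtained by choosing a source–sink path in its network and concatenating outcomes of the arcs on this path. An outcome of the plan is an outcome of its root. The plan has *width* at most $b\ge1$ if every network either consists of a single source–sink path or has no path with more than $b$ arcs.

Each leaf has a cost. We are also given sets of leaves called *resources*, some of which are *mandatory*. An outcome is *legal* if it contains at most one leaf of each resource and exactly one leaf of each mandatory resource.

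**Lemma 4.1** *Suppose that a plan of height at most $h$ and width at most $b$ has a legal outcome of cost $\Delta$. Let $L=hb\ge1$. In time polynomial in the size of the input, and without knowing $\Delta$, we can sample an outcome of expected cost at most $\Delta$ with the following properties. The number $X$ of its leaves in any given resource satisfies*
$$\mathbb E\left[\left(1+\tfrac1{2L}\right)^X\right]\le1+\tfrac1L,$$
*and if the resource is mandatory then $\Pr[X\ge1]\ge1/(L+1)$.*

*Proof:* We use an LP with a variable $p_\alpha\ge0$ for each node, and $p_{\rm root}=1$. For a resource $F$, let $p_\alpha(F)$ be the sum of the variables of the leaves of $F$ in the subtree of $\alpha$. There are two groups of constraints.

1. For each internal node $\alpha$, the variables of its children form a source–sink flow of value $p_\alpha$ in $N_\alpha$.
2. For each node $\alpha$ and resource $F$ we have $p_\alpha(F)\le p_\alpha$. Equality holds at the root if $F$ is mandatory.

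We minimize the sum of the leaf costs weighted by their variables. A legal outcome gives a 0/1 solution, so the optimum is at most $\Delta$.

To sample an outcome of a node $\alpha$ with $p_\alpha>0$, divide its flow by $p_\alpha$ and decompose it into a distribution on paths. Draw a path, and recurse independently on its arcs. Starting from the root, every node $\alpha$ is reached with probability $p_\alpha$. This gives the bound on the cost.

Fix a resource $F$. Let $X_\alpha$ count the leaves of $F$ in a sample from $\alpha$, and put $\mu_\alpha=p_\alpha(F)/p_\alpha\le1$. For $-1\le\theta<1/L$ and $0\le i\le h$, let $\theta_i=\theta/(1-ib\theta)$. Note that $\theta_i\ge\theta$. We claim that every node of height at most $i$ with $p_\alpha>0$ satisfies
$$\mathbb E\big[(1+\theta)^{X_\alpha}\big]\le1+\theta_i\mu_\alpha,\tag{2}$$
where $0^0=1$. For a leaf, $X_\alpha=\mu_\alpha\in\{0,1\}$ and the claim is clear.

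For an internal node, let $Z$ be the sum of $\mu_\beta$ over the arcs $\beta$ of the chosen path. Then $\mathbb E Z=\mu_\alpha$. Moreover $0\le Z\le b$, since either the path has at most $b$ arcs, or it is the whole network and $Z=\mu_\alpha$. By induction and independence,
$$\mathbb E\big[(1+\theta)^{X_\alpha}\big]\le\mathbb E\prod_\beta(1+\theta_{i-1}\mu_\beta)\le\mathbb E\, e^{\theta_{i-1}Z}\le1+\mu_\alpha\frac{e^{b\theta_{i-1}}-1}{b}.$$
The last step uses convexity on $[0,b]$. We have $b\theta_{i-1}<1$, and $e^s\le1/(1-s)$ for all $s<1$. So the last fraction is at most $\theta_{i-1}/(1-b\theta_{i-1})=\theta_i$. This proves (2).

Now apply (2) at the root. For $\theta=1/(2L)$ we have $\theta_h=1/L$, which gives the first bound. For $\theta=-1$ we get $\Pr[X=0]\le1-\mu_{\rm root}/(L+1)$, and $\mu_{\rm root}=1$ for a mandatory resource. □

### 4.2 One round of patching

Let $\mathcal P$ be a partition of $V$ into at least two parts, each a union of cycles of $M$. The vertices $u'$ and $\pi(u')$ lie in the same part. So an arc $u\to u'$ of $H$ joins the same parts as the edge $(u,\pi(u'))$ of $G$.

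**Lemma 4.2** *Let $2\le d\le n$ and $t$ be integers with $d^t\ge n$. We can sample a circulation $g$ in $H$ such that*

*(a) $\mathbb E\,c(g)\le\Delta$,*

*(b) $\mathbb E\,(1+\frac1{2L})^{g(v)}\le1+\frac1L$ for every vertex $v$,*

*(c) each part of $\mathcal P$ is left by an arc of $g$ with probability at least $1/(L+1)$.*

*This can be done with $L=(t+1)d$ in time $n^{O(t)}$, and with $L=2t+1$ in time $n^{O(dt)}$.*

*Proof:* We first encode circulations as walks. The *states* are the pairs $(r,u)\in V\times V$, with all pairs $(r,r)$ identified into one state $\bot$. For every $r$ and every arc $u\to u'$ of $H$ there is a *transition* from $(r,u)$ to $(r,u')$, which carries this arc and its cost. If $u$ and $u'$ lie in different parts, we add a second, *marked* copy of the transition. There is also an idle transition of cost 0 from $\bot$ to itself.

Between consecutive visits to $\bot$, a walk is either idle or keeps $r$ fixed and traces a closed walk of $H$ through $r$. So the arcs carried by any walk from $\bot$ to $\bot$ form a circulation.

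For each vertex $v$, the transitions whose arc has tail $v$ form a resource. For each part, the marked transitions whose arc has its tail in that part form a mandatory resource.

By Lemma 2.1, an optimal tour corresponds to vertex-disjoint cycles of $H$ of total cost $\Delta$. The tour leaves every part, and no edge of $M$ does, so these cycles leave every part. Trace them one after another, using the marked copy for exactly one leaving arc of each part. Pad the walk with idle steps to length $d^t$. It uses every resource at most once and every mandatory resource exactly once.

It remains to build a plan whose outcomes are the walks of length $d^t$ from $\bot$ to $\bot$. A node of type $(s,s',i)$ represents the walks of length $d^i$ from $s$ to $s'$. The root has type $(\bot,\bot,t)$. For $i=0$ the network consists of parallel arcs, one leaf for each transition from $s$ to $s'$. Each leaf inherits the cost and the resources of its transition. For $i>0$ there are two constructions.

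1. The network has layers $0,\dots,d$. Layer 0 is $\{s\}$, layer $d$ is $\{s'\}$, and every other layer is a copy of the set of states. Each state $q$ in one layer is joined to each state $q'$ in the next by a new child of type $(q,q',i-1)$. The plan has height at most $t+1$, width at most $d$, and size $n^{O(t)}$.

2. The network consists of parallel arcs, one for each sequence of states $s=s_0,s_1,\dots,s_d=s'$. The network of such a child is a single path, whose $j$th arc is a new node of type $(s_{j-1},s_j,i-1)$. The plan has height at most $2t+1$, width 1, and size $n^{O(dt)}$.

In both cases we apply Lemma 4.1 and let $g$ be the circulation of the sampled walk. □

### 4.3 Combining the rounds

Let $R=\lceil2(L+1)\ln(8n)\rceil$, and let $k\ge6R$ be an integer. Start with $f=0$ and with the partition of $V$ into the cycles of $M$. Perform $R$ rounds.

In a round that starts with at least two parts, sample $g$ by Lemma 4.2, add it to $f$, and merge the parts joined by its arcs. In any other round do nothing. At the end, if one part remains and all loads of $f$ are less than $k$, output $Y_f$.

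**Theorem 4.3** *Let $G$ be Hamiltonian, with arbitrary rational weights. For any given $k\ge k_0$, a randomized algorithm finds with probability at least $2/3$ a connected $k$-tuple of weight at most $k\cdot OPT$. We may take*

*(a) $k_0=O(n^\varepsilon)$ with polynomial running time, for any fixed $\varepsilon>0$, or*

*(b) $k_0=O(\log^2n/\log\log n)$ with running time $n^{O(\log^2n)}$.*

*Proof:* If all loads are less than $k$, then $Y_f$ contains $M$, so its components are the final parts. By Lemma 2.1 it is cheap if $c(f)\le k\Delta$. We bound the three ways to fail.

*Connectivity.* Let $\Phi$ be the number of parts if there are at least two, and 0 otherwise. If arcs of $g$ leave $j$ parts, the number of parts falls by at least $j/2$. By Lemma 4.2(c), the conditional expectation of $\Phi$ after a round is at most $1-\frac1{2(L+1)}$ times its value before the round. At the end $\mathbb E\,\Phi\le ne^{-R/(2L+2)}\le1/8$. So more than one part remains with probability at most $1/8$.

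*Loads.* Applying Lemma 4.2(b) conditionally in each round gives $\mathbb E\,(1+\frac1{2L})^{f(v)}\le e^{R/L}$. Since $\ln(1+\frac1{2L})\ge\frac1{3L}$, Markov's inequality yields
$$\Pr[f(v)\ge k]\le e^{R/L-k/(3L)}\le e^{-R/L}\le(8n)^{-2}.$$
So some load reaches $k$ with probability at most $1/64$.

*Weight.* We have $\mathbb E\,c(f)\le R\Delta$, and $c(f)\ge0$ by Lemma 2.1. Hence $\Pr[c(f)>k\Delta]\le1/6$. This also holds when $\Delta=0$, since then $c(f)=0$ with probability 1.

The three probabilities sum to less than $1/3$, so $k_0=6R=O(L\log n)$ suffices. For (a), use the first option of Lemma 4.2 with $t=\lceil2/\varepsilon\rceil$ and $d=\lceil n^{1/t}\rceil$. For (b), use the second with $d=\lceil\log_2n\rceil$ and $t=\lceil\log n/\log d\rceil$. □

Repeating the algorithm and keeping the lightest output makes the failure probability exponentially small in the number of repetitions.

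## 5 Hardness in unweighted Hamiltonian digraphs

The digraphs of this section have no weights. The results carry over to complete weighted digraphs by giving weight 0 to edges and weight 1 to non-edges.

### 5.1 From routes to cycle covers

A *routing instance* consists of an acyclic digraph $A$, whose vertices are called *slots*, a coloring of the slots, and sets of slots $Z_1,\dots,Z_r$ with $r\ge1$. Each color has at least two slots, and no arc joins two slots of the same color. An *$i$-route* is a directed path of $A$, possibly a single slot, that starts in $Z_i$. A *perfect routing* chooses at most one $i$-route for each $i$, so that every color occurs exactly once in total.

We build a digraph $G$ on the slots and new *hub* vertices $o_0,\dots,o_r$. Let $M$ consist of one cycle through each color class and one cycle through the hub. Let $\pi$ be its successor map. Let $H$ consist of the arcs of $A$ and, for $1\le i\le r$, the arcs $o_i\to z$ for $z\in Z_i$ and $z\to o_i$ for all slots $z$.

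The edges of $G$ are those of $M$, together with $(u,\pi(u'))$ for each arc $u\to u'$ of $H$. No arc of $H$ stays within a cycle of $M$, so $G$ has no loops. Its exchange graph is $H$.

**Lemma 5.1** *(a) If there is a perfect routing, then $G$ is Hamiltonian.*

*(b) From $k$ cycle covers of $G$ we can compute in polynomial time at most $k$ $i$-routes for each $i$, with the following property. If a color occurs on none of the routes, then its cycle in $M$ belongs to all $k$ covers.*

*Proof:* (a) For a chosen $i$-route $z_1,\dots,z_q$, replace the hub edge $(o_i,\pi(o_i))$ by the path
$$o_i,\ \pi(z_1),\dots,z_1,\ \pi(z_2),\dots,z_2,\ \dots,\ \pi(z_q),\dots,z_q,\ \pi(o_i),$$
where $\pi(z_j),\dots,z_j$ runs through the cycle of $M$ containing $z_j$. Every color class is inserted into the hub cycle exactly once.

(b) The union of the covers is $Y_f$ for a circulation $f$ with loads at most $k$. Decompose $f$ into cycles. Each of them meets the hub, because $A$ is acyclic. Deleting the hub vertices cuts the cycles into routes. A route that follows $o_i$ is an $i$-route, and there are $f(o_i)\le k$ of these. A slot $z$ on no route has load 0, so the edge $(z,\pi(z))$ lies in all $k$ covers. □

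### 5.2 Avoiding a common cycle of length $k+1$

We reduce from Layered Label Cover [9]. An instance has layers $X_0,\dots,X_k$ of variables with values in $[m]=\{1,\dots,m\}$. A constraint from a variable $x$ to a variable $x'$ in a later layer is a map $\phi:[m]\to[m]$. An assignment $\sigma$ satisfies it if $\sigma(x')=\phi(\sigma(x))$. A *chain* consists of one variable from each layer, with a constraint between every two of them. It is *weakly satisfied* if at least one of these constraints holds.

We use the following result [7, Theorem 4.1]. *For every $k$ and $\eta>0$ there is an $m$ for which it is NP-hard to distinguish satisfiable instances from instances in which no assignment weakly satisfies an $\eta$ fraction of the chains.*

Fix $k$ and take $\eta=1/(2k^4)$. Decoding an assignment from small sets of values, as we do below, is the usual method for promise constraint problems [2, 7, 11].

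A *statement* is a pair $(x,T)$ with $T\subseteq[m]$. It is true under $\sigma$ if $\sigma(x)\in T$. Consider a sequence of $(k+1)^2$ statements about the variables of one chain, with repetitions allowed. We call it *sparse* if every assignment that satisfies all constraints of the chain makes at most $k+2$ of its entries true. The routing instance is defined as follows.

1. For each chain and each sparse sequence, create a *block* of $(k+1)^2$ new *items*, labelled by the entries of the sequence.
2. Create a color for each sequence of $k+1$ items, not necessarily distinct, whose labels $(x,T_1),\dots,(x,T_{k+1})$ have the same variable and satisfy $T_1\cup\dots\cup T_{k+1}=[m]$. The color has $k+1$ slots, and its $j$th slot is *owned* by its $j$th item.
3. Order the colors arbitrarily. Join each slot to every slot that has the same owner and a later color.
4. For each block create $k+2$ start sets $Z_i$. Each consists of all slots owned by items of the block.

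Since $k$ and $m$ are constants, the instance has polynomial size. Let $G$ be its digraph.

**Lemma 5.2** *If $G$ has $k$ cycle covers with no common cycle of length $k+1$, then some assignment weakly satisfies at least a $1/k^4$ fraction of the chains.*

*Proof:* Take the routes given by Lemma 5.1(b). Every color occurs on one of them. Call an item *visited* if it owns a slot on a route. All slots of a route have the same owner. The start sets of a block account for at most $k(k+2)=(k+1)^2-1$ routes, so every block has an unvisited item.

Call a set $T$ *light for $x$* if some unvisited item has a label $(x,T')$ with $T\subseteq T'$. Otherwise call it *heavy for $x$*. We have two facts.

(i) No $k+1$ or fewer sets that are light for $x$ cover $[m]$. Otherwise some color would have only unvisited owners.

(ii) Every sparse sequence has an entry $(x,T)$ with $T$ light for $x$.

We claim that every variable $x$ that lies in a chain has a heavy set of size at most $k^2$. Suppose instead that all such sets are light. Start with $B=\emptyset$ and perform the following step $k+1$ times.

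Order $[m]$ with the elements of $B$ first. Cut it greedily into consecutive intervals $I_1,I_2,\dots$, each as long as possible subject to being light. Singletons are light, so the intervals are nonempty. By (i) there are at least $k+2$ of them. Let $e_j$ be the first element of $I_{j+1}$. Record the sets $I_j\cup\{e_j\}$ for $1\le j\le k+1$, and add $e_1,\dots,e_k$ to $B$.

The recorded sets are heavy, by maximality of the intervals. The sets recorded in one step contain each of $e_1,\dots,e_k$ twice and every other element at most once. At the start of each step $|B|\le k^2$, so $B$ is light and $B\subseteq I_1$. Therefore no element is contained twice in two different steps.

We have thus recorded $(k+1)^2$ heavy sets, and every element of $[m]$ lies in at most $k+2$ of them. As statements about $x$ they form a sparse sequence. This contradicts (ii) and proves the claim.

For each variable $x$ in a chain, choose a heavy set $T_x$ with $|T_x|\le k^2$. Assign to $x$ an independent uniformly random element of $T_x$. Use an arbitrary value if $T_x$ is empty or undefined.

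Consider a chain $x_0,\dots,x_k$. By (ii), the sequence containing $k+1$ copies of each statement $(x_i,T_{x_i})$ is not sparse. So some assignment $\sigma$ satisfies all constraints of the chain and makes more than $k+2$ of these entries true. It must then have $\sigma(x_i)\in T_{x_i}$ for two distinct indices $i$. The random assignment agrees with $\sigma$ on these two variables with probability at least $1/k^4$, and in that case it weakly satisfies the chain. The lemma follows by linearity of expectation. □

**Theorem 5.3** *For every fixed $k\ge1$ it is NP-hard to distinguish Hamiltonian digraphs from digraphs in which any $k$ cycle covers have a common cycle of length $k+1$.*

*Proof:* Suppose that $\sigma$ satisfies the Label Cover instance. Every color has a slot whose owner has a true label. Choose one such slot for each color. The chosen slots with a given owner, taken in the order of their colors, form a path of $A$. Each block has at most $k+2$ items with true labels, so these paths can be assigned to distinct start sets of their blocks. This is a perfect routing, and $G$ is Hamiltonian by Lemma 5.1(a).

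If no assignment weakly satisfies an $\eta$ fraction of the chains, then by Lemma 5.2 any $k$ covers of $G$ share a cycle of length $k+1$. □

A cycle common to all $k$ covers is a component of their union. So for fixed $k$ the component size in Corollary 3.4 is the best possible in polynomial time, unless P = NP. The case $k=1$ is essentially the known hardness of finding a cycle cover without 2-cycles; see [6].

### 5.3 Obtaining a connected union

In the Group Steiner Tree problem on trees, we are given a rooted tree with nonnegative integer edge costs and a family of node sets called groups. We seek a cheapest subtree that contains the root and meets every group.

We use the theorem of Halperin and Krauthgamer [15]. *For every fixed $\varepsilon>0$, this problem has no quasi-polynomial time approximation within a factor $\log^{2-\varepsilon}s$, where $s$ is the input size, unless NP has randomized quasi-polynomial time algorithms.* Their proof is a reduction, so in this form the statement also covers randomized approximation algorithms.

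**Theorem 5.4** *Fix $0<\varepsilon<1$. Suppose that a quasi-polynomial time algorithm, possibly randomized, finds at most $\log^{2-\varepsilon}n$ cycle covers with a connected union in every sufficiently large Hamiltonian digraph on $n$ vertices. Then NP has randomized quasi-polynomial time algorithms.*

*Proof:* Take a Group Steiner instance with $N$ nodes and optimum $\tau$. We may assume that it is feasible and that $\tau>0$. By trying all powers of two up to twice the total cost, and keeping the best feasible answer, we may assume that we know a number $B$ with $\tau\le B<2\tau$.

Give an edge of cost $a$ the *length* $\lceil Na/B\rceil$. The optimal subtree has length at most $2N$. Conversely, any subtree of length at most $2N$ has cost at most $2B$.

We define a routing instance with one start set. For each group $j$, each node $v$ in it, and each integer $0\le q\le2N$, there is a slot $(j,v,q)$ of color $j$. Order the pairs $(v,j)$ by the preorder number of $v$, breaking ties by $j$. There is an arc from $(j,v,q)$ to $(j',v',q')$ if all of the following hold:

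- $j\ne j'$;
- $(v,j)$ precedes $(v',j')$;
- $q'-q$ is the length of the path to $v'$ from the lowest common ancestor of $v$ and $v'$.

The start set consists of the slots $(j,v,q)$ in which $q$ is the length of the path from the root to $v$.

The descendants of any node form an interval in preorder. So a common ancestor of the current node of a route and of any earlier node is also an ancestor of the immediately preceding node. By induction, the coordinate $q$ along a route equals the length of the subtree spanned by the root and the nodes seen so far. In particular, every route spans a subtree of cost at most $2B$.

Choose one node of each group in the optimal subtree, and list the resulting pairs in our order. This gives a perfect routing. So the digraph $G$ of the instance is Hamiltonian, and its number of vertices $n$ is polynomial in $s$.

Now suppose that we have $k$ cycle covers of $G$ with a connected union. No color class is a component of the union, so the at most $k$ routes of Lemma 5.1(b) contain every color. The union of their subtrees meets every group and costs at most $2kB<4k\tau$. For $k\le\log^{2-\varepsilon}n$ and large $s$, this is an approximation within a factor $\log^{2-\varepsilon/2}s$. The theorem follows from [15]. □
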